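\documentclass[letterpaper,onecolumn,12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\convh}{\operatorname{convh}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\pf}{\noindent\textit{Proof}: }

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf The Price of a Single Quadratic Program\\ in Tube MPC for Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves lower bounds on the size of Model Predictive Control (MPC) schemes that serve all setpoints with one set of constraints, as configuration-constrained tube MPC for tracking does. Two families of linear systems with multiplicative uncertainty are constructed. The first has $n$ states, one uncertain parameter and a scalar reference. A simplex template tracks all setpoints in $[0,1]$, and its mirror image those in $[-1,0]$. However, any simple polytope template that tracks both $1$ and $-1$ with error below $1/2$ has $2^{\Omega(n)}$ facets and $2^{\Omega(n\log n)}$ vertices, and both orders are attained. In the second family, each setpoint in $[0,1]^d$ is tracked from the origin by a quadratic program of size polynomial in $d$. Yet every recursively feasible scheme with reference-independent linear constraints that tracks all of them needs at least $1.5^d-1$ inequalities. For tracking without offset, this separation already occurs with two outputs.
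\end{abstract}

\section{Introduction}
Tube-based Model Predictive Control (MPC) accounts for uncertainty by predicting sets of states, and its online cost depends on the family from which these sets are drawn. Configuration-Constrained Tube MPC (CCTMPC)~\cite{VMH} uses polytopes with fixed facet normals and a fixed vertex configuration, which together form a template. Each prediction step contributes constraints for every pair of a facet and a vertex. Small templates are therefore desirable, and the design procedure of~\cite{Efficient} is run starting from simplices.

For setpoint tracking, Badalamenti et al.~\cite{Tracking} follow the approach of~\cite{Limon} and make the target invariant set a decision variable. They obtain one quadratic program (QP) in which the reference enters only the objective, so that no change of reference can destroy feasibility. In return, the same constraints must serve every setpoint. With purely additive uncertainty, an invariant set can be translated from one steady state to another, as long as the constraints leave room. With multiplicative uncertainty, the required shape depends on the setpoint. We ask how much larger the single QP must then be than a QP designed for one setpoint.

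Existing results concern related questions. Houska, M\"uller and Villanueva~\cite{Universal} construct templates that approximate all compact convex sets to a given accuracy. Villanueva and Houska~\cite{coNP} prove that verifying control invariance of a polytope given by its facets is coNP-complete. Closest to our work, Ahmadi and Jungers~\cite{AJ} show that polytopic Lyapunov functions for a single equilibrium may need arbitrarily many facets. We are not aware of an earlier lower bound for systems in which every individual setpoint has a small controller.

\subsubsection*{Contribution}
We show that the overhead of the single QP cannot be made polynomial.

Theorem~\ref{thm:scalar} concerns a weakly damped system with a scalar reference. A template with $n+1$ vertices suffices for either sign of the reference, but at least $(n/9)^{n/2}/n$ vertices are needed for both signs. This holds for all horizons and costs, and for all templates built from simple polytopes as in~\cite{Tracking,VMH}. The bound eventually exceeds the $2^n$ vertices of a box. By Corollary~\ref{cor:merge}, the order $2^{\Theta(n\log n)}$ is the worst possible cost of merging two simplex designs.

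Theorem~\ref{thm:vector} shows that, for vector references, no other linear formulation avoids an exponential overhead. It covers every recursively feasible scheme whose constraints are linear and independent of the reference, regardless of its auxiliary variables, objective and control law. Neither theorem relies on a complexity-theoretic assumption.

The counting tools are known. We use the volume argument for triangulations of the cube (see~\cite{Smith}) and lower bounds for extended formulations~\cite{BFPS,FMPTW,KW,Yannakakis}. What is new are the systems, their small controllers for individual setpoints, and the arguments that force a large polytope into every controller for all setpoints.

Section~\ref{sec:setup} recalls the controller. Sections~\ref{sec:scalar} and~\ref{sec:vector} treat scalar and vector references, and Section~\ref{sec:end} lists what remains open.

\textit{Notation}: We write $[n]=\{1,\dots,n\}$. The unit vectors are $e_i$, the all-ones vector is $\one$, and $\one_S$ is the indicator vector of a set $S$. Sums and differences of sets are taken pointwise. The support function of a polytope $Y$ is $\xi\mapsto\max_{x\in Y}\xi^\top x$.

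\section{Tube Model Predictive Control}\label{sec:setup}

\subsection{Uncertain linear systems}
We study systems
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad z=Cx+Du,
\end{equation}
with closed convex constraints $x\in\mathcal X\subseteq\R^n$ and $u\in\mathcal U$. The pair $(A,B)$ lies in $\Delta=\convh\{(A_i,B_i)\mid i\in[p]\}$, may change at every step, and is unknown when $u$ is chosen. Our examples need no additive disturbance.

A sequence of sets $X_t$ is a robust forward invariant tube (RFIT) if every $x\in X_t$ admits some $u\in\mathcal U$ with $Ax+Bu\in X_{t+1}$ for all $(A,B)\in\Delta$. A set is robust control invariant (RCI) if it forms a constant RFIT.

A controller \emph{tracks} a set $\mathcal R$ if, for $x_0=0$, every constant reference $r\in\mathcal R$ and every uncertainty sequence, it remains feasible, respects the constraints and achieves $z_t\to r$. It tracks $\mathcal R$ \emph{with error below} $\varepsilon$ if the last condition is relaxed to $\limsup_t\norm{z_t-r}_\infty<\varepsilon$.

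\subsection{Configuration-constrained tubes}
As in~\cite[Section~3.5]{VMH}, a \emph{template} is given by a simple polytope in $\R^n$ with $m$ facets and $v$ vertices. Its outer facet normals $F^1,\dots,F^m$ form the rows of $F$, and $I_j$ indexes the $n$ facets through vertex $j$. For $y\in\R^m$, let $V_jy$ be the solution of $(F^i)^\top x=y^i$, $i\in I_j$, and set
\[
X(y):=\{x\mid Fx\le y\},\qquad \mathcal E:=\{y\mid FV_jy\le y\ \ \forall j\in[v]\}.
\]
The sets $X(y)$ with $y\in\mathcal E$ are the \emph{members} of the template. We use the following standard facts~\cite{Universal,VMH}. On $\mathcal E$, we have $X(y)=\convh\{V_jy\mid j\in[v]\}$ and $X(y+y')=X(y)+X(y')$. The normal cones $\mathcal N_j:=\operatorname{cone}\{F^i\mid i\in I_j\}$ cover $\R^n$. A polytope is a member if and only if its support function is linear on each $\mathcal N_j$.

With vertex inputs $u=(u^1,\dots,u^v)$, define the convex set
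\[
\mathbb S:=\left\{(y,u,y^+)\ \middle|\
\begin{aligned}
&y\in\mathcal E,\ \text{and for all } i\in[p],\ j\in[v]:\\
&V_jy\in\mathcal X,\quad u^j\in\mathcal U,\quad F(A_iV_jy+B_iu^j)\le y^+
\end{aligned}\right\}.
\]
Members $X(y_t)\subseteq\mathcal X$ form an RFIT if and only if there are $u_t$ with $(y_t,u_t,y_{t+1})\in\mathbb S$ for all $t$~\cite[Corollary~4]{VMH}.

\subsection{The tracking controller}
Fix $N\ge1$, $\gamma\in[0,1)$ and $Q,P\succ0$, and abbreviate $\epsilon_k:=(y_k-y_{\rm s},u_k-u_{\rm s})$. The controller of~\cite{Tracking} solves
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{\mathbf y,\mathbf u,y_{\rm s},u_{\rm s}}\ \ &\ell(y_{\rm s},u_{\rm s},r)+\sum_{k=0}^{N-1}\epsilon_k^\top Q\epsilon_k+\epsilon_N^\top P\epsilon_N\\
\text{s.t.}\ \ &Fx\le y_0,\qquad (y_k,u_k,y_{k+1})\in\mathbb S\quad(0\le k<N),\\
&(y_{\rm s},u_{\rm s},y_{\rm s})\in\mathbb S,\qquad (y_N,u_N,\gamma y_N+(1-\gamma)y_{\rm s})\in\mathbb S .
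\end{aligned}
\end{equation}
It writes $x$ as a convex combination of the points $V_jy_0$ and applies the same combination of the inputs $u_0^j$. A \emph{CCTMPC controller} is any instance of this scheme, where the designer may also tighten $\mathcal U$. The next observation underlies the recursive feasibility proof in~\cite{Tracking}.

\begin{proposition}\label{prop:extend}
Every feasible point of~\eqref{eq:qp} extends to a bounded sequence with $(y_t,u_t,y_{t+1})\in\mathbb S$ for all $t\in\mathbb N$. Its shift by one step, with the same $(y_{\rm s},u_{\rm s})$, is feasible at every $x\in X(y_1)$.
\end{proposition}
\pf Set $\epsilon_{N+k}=\gamma^k\epsilon_N$. The triple at time $N+k$ is then the convex combination of the terminal triple and $(y_{\rm s},u_{\rm s},y_{\rm s})$ with weights $\gamma^k$ and $1-\gamma^k$. For $k=1$, it is the terminal triple of the shifted sequence. \qed

\medskip
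For our upper bounds we need a version of~\cite[Corollary~1]{Tracking} with a reachability hypothesis. Some such hypothesis is necessary: for $x^+=2x+u$ with $|u|\le1$, Problem~\eqref{eq:qp} is feasible at $x=1$, but the state can never decrease.

\begin{proposition}\label{prop:conv}
Let $P=Q/(1-\gamma^2)$ and $\ell=\norm{(y_{\rm s},u_{\rm s})-(y_r,u_r)}_2^2$. Suppose that one point $\hat\omega$ with target $(y_r,u_r)$ is feasible for~\eqref{eq:qp} at all closed-loop states. Then the optimal $(y_0,u_0)$ converges to $(y_r,u_r)$.
\end{proposition}
\pf Write the objective as $J=\ell+J_0$ and its minimizer at time $t$ as $\omega_t$. The shifted point $\tilde\omega_t$ is feasible at time $t+1$ and has cost $J(\omega_t)-\epsilon_0(t)^\top Q\epsilon_0(t)$. Since $J$ is strongly convex, there is $c>0$ with
\[
J(\omega_t)-J(\omega_{t+1})\ge\epsilon_0(t)^\top Q\epsilon_0(t)+c\norm{\tilde\omega_t-\omega_{t+1}}_2^2 .
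\]
Hence $\omega_t$ is bounded, $\epsilon_0(t)\to0$, and $\epsilon_{k+1}(t)-\epsilon_k(t+1)\to0$ for $k<N$. All $\epsilon_k(t)$ thus tend to zero, and so does $\nabla J_0(\omega_t)$. Optimality gives
\[
0\le\nabla J(\omega_t)^\top(\hat\omega-\omega_t)=-2\ell(\omega_t)+\nabla J_0(\omega_t)^\top(\hat\omega-\omega_t),
\]
so that $\ell(\omega_t)\to0$. \qed

\medskip\noindent
\textit{Problem Statement}: Suppose that each reference in $\mathcal R$ is tracked by a small CCTMPC controller. Determine how large a controller for all of $\mathcal R$ may have to be $(i)$ within the formulation~\eqref{eq:qp}, and $(ii)$ within any formulation with linear constraints.

\section{Template size for scalar references}\label{sec:scalar}

\subsection{A recycle loop with an uncertain valve}
Let $n\ge3$, and define $G_0,G_1\in\R^{n\times n}$ by
\begin{gather*}
G_1e_1=G_1e_2=e_1,\qquad G_0e_1=e_n,\qquad G_0e_2=0,\\
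G_0e_j=G_1e_j=e_{j-1}\quad(j\ge3).
\end{gather*}
Cell $1$ is a tank, and cells $n,\dots,2$ form a pipe. Under $G_1$, the pipe feeds the tank. Under $G_0$, its outflow is discarded and the tank is flushed into its inlet. The system is
\begin{equation}\label{eq:loop}
x^+=(1-\eta)\big(\vartheta G_1+(1-\vartheta)G_0\big)x+\frac{\eta}{n}\one u,\qquad z=u,
\end{equation}
with uncertain $\vartheta\in[0,1]$, damping $0<\eta\le1/(600n)$, and constraints $\mathcal X=[-1,1]^n$ and $\mathcal U=[-2,2]$. The reference is a demanded feed, which may have either sign.

\begin{lemma}\label{lem:words}
We have $G_0^n=0$. For every $i\in[n]$ and every $S\subseteq[n]$ with $1\in S$, some product of exactly $3n$ factors from $\{G_0,G_1\}$ equals $e_i\one_S^\top$.
\end{lemma}
\pf The matrix $G_0$ acts as $e_1\mapsto e_n\mapsto\dots\mapsto e_2\mapsto0$, which gives the first claim.

For the second, place token $j$ in cell $j$. At step $t=1,\dots,n-1$, apply $G_1$ if $t+1\in S$ and $G_0$ otherwise. Token $j\ge2$ is in cell $2$ just before step $j-1$. It enters the tank if $j\in S$ and is erased otherwise. A token that leaves the tank at step $t\ge1$ cannot be erased before step $t+n-1\ge n$. Thus exactly the tokens in $S$ survive these steps. Next, $G_1^{n+i}$ collects them in cell $1$, one factor $G_0$ moves them to cell $n$, and $G_1^{n-i}$ moves them to cell $i$. The total length is $3n$. \qed

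\subsection{Counting facets and vertices}
We will find, inside a tube, a cross-section that resembles the $1$-norm ball. The next lemma bounds the size of any template with such a member.

\begin{lemma}\label{lem:count}
Let $X(y)$ be a member with support function $h$. Suppose that, for some $\alpha>0$ and one sign $\sigma\in\{-1,1\}$,
\[
h(\xi)\ge\norm{\xi}_\infty/\alpha\quad\forall\,\xi\in\R^n,\qquad h(\sigma\one_S)\le1\quad\forall\,S\ni1 .
\]
Then $m\ge\frac14e^{n/(8\alpha^2)}$ and $v\ge(n-1)!/(\alpha\sqrt n)^n$.
\end{lemma}
\pf After replacing $F$ by $\sigma F$, we may assume $\sigma=1$. The polar set $H:=\{\xi\mid h(\xi)\le1\}$ lies in $[-\alpha,\alpha]^n$ and contains $\one_S$ for all $S\ni1$. Since $y^i\ge h(F^i)>0$, we can put $f_i:=F^i/y^i$. Then $H=\convh\{0,f_1,\dots,f_m\}$.

To count facets, draw $s\in\{-1,1\}^n$ uniformly and let $S=\{k\mid s_k=1\}$. With probability at least $1/4$, we have $1\in S$ and $|S|\ge n/2$. In that event $\one_S\in H$ and $s^\top\one_S\ge n/2$, so $s^\top f_i\ge n/2$ for some $i$. For fixed $i$, Hoeffding's inequality bounds the probability of this by $e^{-n/(8\alpha^2)}$. A union bound gives the first claim.

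To count vertices, let $\xi\in H\cap\mathcal N_j$ and write $\xi=\sum_{i\in I_j}\theta_if_i$ with $\theta\ge0$. Then $\sum_i\theta_i=\xi^\top V_jy\le h(\xi)\le1$. Hence the $v$ simplices $\convh(\{0\}\cup\{f_i\mid i\in I_j\})$ cover $H$. By Hadamard's inequality, each has volume at most $(\alpha\sqrt n)^n/n!$. On the other hand, $H$ contains the pyramid with apex $0$ and base $\{1\}\times[0,1]^{n-1}$, whose volume is $1/n$. \qed

\subsection{One sign versus both signs}

\begin{theorem}\label{thm:scalar}
The following statements hold for System~\eqref{eq:loop}.

$(i)$ Each of the intervals $[0,1]$ and $[-1,0]$ is tracked by a CCTMPC controller with $m=v=n+1$.

$(ii)$ If~\eqref{eq:qp} is feasible at two states $x'$ and $x''$ with $\one^\top x'\ge\frac12$ and $\one^\top x''\le-\frac12$, then, for all $N$ and $\gamma$,
\begin{equation}\label{eq:bounds}
m\ge\frac14e^{n/10},\qquad v\ge\frac{(n-1)!}{(1.1\sqrt n)^n}\ge\frac1n\Big(\frac n9\Big)^{n/2}.
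\end{equation}
In particular, \eqref{eq:bounds} holds for every CCTMPC controller that tracks $\{-1,1\}$ with error below $\frac12$.

$(iii)$ The interval $[-1,1]$ is tracked by a CCTMPC controller with $m=2^{n+1}-2$ and $v=(n+1)!$.
\end{theorem}

\pf $(i)$ Let $\Sigma:=\{x\ge0\mid\one^\top x\le1\}$, $\gamma:=1-\eta$ and $r_\pm:=\max\{\pm r,0\}$. Both $G_0$ and $G_1$ map $\Sigma$ into itself, and $\one/n\in\Sigma$. The constant input $r\in[-1,1]$ therefore makes
\begin{equation}\label{eq:smalltube}
\big(r_++\gamma^k(a-r_+)\big)\Sigma-\big(r_-+\gamma^k(b-r_-)\big)\Sigma,\qquad k\in\mathbb N,
\end{equation}
an RFIT in $\mathcal X$ for all $a,b\in[0,1]$. In a template containing the simplices involved, this tube satisfies the terminal constraint of~\eqref{eq:qp} with target $r_+\Sigma-r_-\Sigma$ and all vertex inputs equal to $r$.

For $r\in[0,1]$, use the template $\Sigma$ and tighten $\mathcal U$ to $[0,1]$. The closed loop stays in $\Sigma$, where~\eqref{eq:smalltube} with $(a,b)=(1,0)$ is always feasible. With the costs of Proposition~\ref{prop:conv}, all optimal inputs $u_0^j$ converge to $r$, and so does $z_t$. The interval $[-1,0]$ is symmetric.

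$(ii)$ Put $\delta:=1-(1-\eta)^{3n}\le3n\eta\le1/200$. Let $(X_t)$ be any RFIT, let $x\in X_t$, and let $G$ be a product of $3n$ factors from $\{G_0,G_1\}$. Follow the corresponding uncertainty sequence with inputs that keep the state in the tube. The factors do not increase the $1$-norm, so the inputs contribute at most $2\eta\sum_{k<3n}(1-\eta)^k=2\delta$. Thus
\begin{equation}\label{eq:reach}
X_{t+3n}\ \text{contains a point within $1$-norm distance $2\delta$ of}\ (1-\delta)Gx .
\end{equation}

Proposition~\ref{prop:extend} gives bounded parameter sequences $(y'_t)$ and $(y''_t)$ of RFITs with $x'\in X(y'_0)$ and $x''\in X(y''_0)$. Their average also defines an RFIT, because $\mathbb S$ is convex. Consider the members $Y_k:=X(y'_{3nk}+y''_{3nk})$, with support functions $h_k$, and the bounded sequences
\[
a_k:=\max_{S\ni1}h_k(\one_S),\qquad b_k:=\max_{S\ni1}h_k(-\one_S),\qquad c_k:=\min\{a_k,b_k\}.
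\]

We first bound $c_1$ from below. Apply~\eqref{eq:reach} to $x'$ with $G=e_1\one^\top$ and to $x''$ with $G=0$, both of which Lemma~\ref{lem:words} provides. The sum of the two resulting points lies in $Y_1$, so $a_1\ge(1-\delta)/2-4\delta$. Exchanging the two products gives the same bound for $b_1$. Hence $c_1\ge0.47$.

Next, we show that
\begin{equation}\label{eq:round}
h_{k+1}(\xi)\ge\big((1-\delta)c_k-4\delta\big)\norm{\xi}_\infty\qquad\forall\,\xi\in\R^n.
\end{equation}
Suppose that $\xi_i=\norm{\xi}_\infty$ for some $i$. Choose $x\in Y_k$ and $S\ni1$ with $\one_S^\top x=a_k$. Apply~\eqref{eq:reach} to $x/2$ in the averaged tube, with $G=e_i\one_S^\top$. After doubling, we find a point of $Y_{k+1}$ within distance $4\delta$ of $(1-\delta)a_ke_i$, which proves~\eqref{eq:round}. If instead $\xi_i=-\norm{\xi}_\infty$, choose $x$ and $S$ with $\one_S^\top x=-b_k$.

Since $(c_k)$ is bounded, there is a first index $k\ge1$ with $c_{k+1}\le1.04\,c_k$. It satisfies $c_k\ge c_1\ge0.47$, and therefore
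\[
(1-\delta)c_k-4\delta\ \ge\ 0.995\,c_k-0.02\ \ge\ 0.95\,c_k\ \ge\ 1.04\,c_k/1.1 .
\]
The member $Y_{k+1}/(1.04\,c_k)$ thus meets the hypotheses of Lemma~\ref{lem:count} with $\alpha=1.1$. The bounds~\eqref{eq:bounds} follow from $8\alpha^2<10$, $n!\ge(n/e)^n$ and $1.1e<3$.

Finally, for $\vartheta\equiv1$ we have $\one^\top x^+=(1-\eta)\one^\top x+\eta z$. A controller that tracks $\pm1$ with error below $\frac12$ therefore visits states $x'$ and $x''$ as required, and it is feasible there.

$(iii)$ The orderings of the numbers $0,\xi_1,\dots,\xi_n$ divide $\R^n$ into the normal cones of a permutohedron. This is a simple polytope with the stated $m$ and $v$. The support functions $\max\{0,\xi_1,\dots,\xi_n\}$ of $\Sigma$ and $-\min\{0,\xi_1,\dots,\xi_n\}$ of $-\Sigma$ are linear on each cone, so both simplices are members. Tighten $\mathcal U$ to $[-1,1]$. The closed loop stays in $\Sigma-\Sigma$, and the argument of $(i)$ applies with $(a,b)=(1,1)$. \qed

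\begin{remark}
The proof of $(ii)$ does not use the state constraints. Moreover, the bound on $m$ uses only that the cross-sections have the form $\{x\mid Fx\le y_t\}$, and that averaging two admissible parameter sequences gives a bounded RFIT. It applies to any tube scheme with these properties, with or without configuration constraints.
\end{remark}

\begin{remark}
The feedthrough in~\eqref{eq:loop} is inessential. Append a state $\zeta^+=u$ and let $z=\zeta$. Part $(i)$ then holds with a prism, for which $v=2n+2$. Projections of tubes onto $x$ are RFITs of~\eqref{eq:loop}. The proof of $(ii)$ thus yields a member whose support function satisfies the hypotheses of Lemma~\ref{lem:count} on the hyperplane $\R^n\times\{0\}$.

Suppose that $\mathcal N_j$ has $k$ generators above this hyperplane and $l$ below it. If $kl=0$, its section is a proper face. Otherwise, the north-west corner rule expresses each point of the section through the generators in the hyperplane and $k+l-1$ balanced pairs of an upper and a lower generator, in one of $\binom{k+l-2}{k-1}$ patterns. Each section is therefore covered by at most $2^n$ subcones with at most $n$ generators. The volume argument loses at most this factor and still gives $v\ge2^{\Omega(n\log n)}$.
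\end{remark}

\subsection{Computational aspects}
For $n=20$, $30$ and $40$, the simplex has $21$, $31$ and $41$ vertices. The lower bound on $v$ in~\eqref{eq:bounds} exceeds $1.7\cdot10^3$, $3.5\cdot10^7$ and $4\cdot10^{12}$, respectively. Up to constants in the exponents, no system is worse. The proof merges templates by a Minkowski sum, as in~\cite{Universal}.

\begin{corollary}\label{cor:merge}
Consider any system~\eqref{eq:sys} and two instances of~\eqref{eq:qp} with simplex templates and the same $N$ and $\gamma$. There is a template with
\[
m\le4^n(n+1)^2,\qquad v\le(2n)^{n-1}(n+1)^2,
\]
for which~\eqref{eq:qp} is feasible wherever either instance is. In the worst case, such a template needs $2^{\Theta(n)}$ facets and $2^{\Theta(n\log n)}$ vertices.
\end{corollary}
\pf The normal fan of the sum of the two simplices has at most $(n+1)^2$ maximal cones. Each is an intersection of two simplicial cones. It therefore has at most $2n$ facets, $4^n$ faces and $(2n)^{n-1}$ complete flags of faces. Truncating all faces of the sum in order of increasing dimension yields a simple polytope whose normal fan is a barycentric subdivision of this fan~\cite{ES}. It has one facet for each nonzero cone and one vertex for each flag.

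All members of both simplex templates are members of the new one. Feasibility of~\eqref{eq:qp} depends only on the sets $X(y_k)$, $X(y_{\rm s})$ and their Minkowski combinations, so it is preserved. For the lower bounds, the two programs of Theorem~\ref{thm:scalar}$(i)$ are feasible at $e_1$ and $-e_1$, respectively, and Theorem~\ref{thm:scalar}$(ii)$ applies. \qed

\section{Program size for vector references}\label{sec:vector}
The sets~\eqref{eq:smalltube} can be described by $O(n)$ inequalities if auxiliary variables are allowed. A different formulation can thus escape Theorem~\ref{thm:scalar}. We now construct a system for which no linear formulation is small.

\subsection{Controllers with reference-independent constraints}
\begin{definition}\label{def:cert}
A controller for $\mathcal R$ is \emph{$K$-certified} if there is a polyhedron $\mathcal P$ in the state and any auxiliary variables, described by $K$ inequalities and any number of equations, whose projection $\mathcal D$ onto the state space is an RCI subset of $\mathcal X$ containing all closed-loop states for $x_0=0$ and all $r\in\mathcal R$.
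\end{definition}
Suppose that the constraints of an MPC scheme are jointly linear in the state and the decision variables, enforce $x\in\mathcal X$, and do not involve $r$. If the scheme is recursively feasible from every feasible state, it is $K$-certified, with $K$ its number of inequalities and $\mathcal D$ its feasible region. By Proposition~\ref{prop:extend}, this includes~\eqref{eq:qp} for polyhedral $\mathcal X$ and $\mathcal U$.

\subsection{A system with three modes}
Let $d\ge2$ and $M:=(d+1)^3$. The state consists of a matrix $W$, indexed by $\{0,\dots,d\}^2$, and a vector $q\in\R^M$. Thus $n=(d+1)^2+M$. The only state constraint is $W_{00}\ge0$.

The input consists of a component fixed to $1$, a vector $g\in[0,1]^d$, vectors $\nu_0,\nu_1,\nu_2\in[0,1]^M$, and a matrix $Z\in\R^{d\times d}$ with
\begin{equation}\label{eq:mc}
\max\{0,g_i+g_j-1\}\le Z_{ij}\le\min\{g_i,g_j\}.
\end{equation}
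For $\sigma\in\{0,1\}$, let $L_\sigma$ map $(w_0,\dots,w_d)$ to $(w_0+\sigma w_1,w_2,\dots,w_d,0)$. The three vertices of $\Delta$, called modes, are
\begin{equation}\label{eq:modes}
W^+=\begin{cases}L_\sigma WL_\sigma^\top,&\sigma\in\{0,1\},\\[2pt]
\begin{bmatrix}1&-g^\top\\-g&Z\end{bmatrix},&\sigma=2,\end{cases}
\qquad q^+=\nu_\sigma,\qquad z=g .
\end{equation}
The state $q$ does not affect $W$ or $z$. Its role is to make the small invariant sets below simplices.

We use two results on pairs of subsets $S,T\subseteq[d]$. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.
\begin{itemize}
\item[(A)] Call a family of disjoint pairs valid if $|S\cap T'|\ne1$ for any two of its pairs $(S,T)$ and $(S',T')$. At least $1.5^d$ valid families are needed to cover all disjoint pairs~\cite[proof of Theorem~1]{KW}.
\item[(B)] Fix $\rho\ge1$. A nonnegative matrix with entry $\rho$ whenever $S\cap T=\emptyset$, and entry $\rho-1$ whenever $|S\cap T|=1$, has nonnegative rank $2^{\Omega(d)}$~\cite{BFPS}.
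\end{itemize}

\begin{theorem}\label{thm:vector}
The following statements hold for System~\eqref{eq:modes}.

$(i)$ Each $r\in[0,1]^d$ is tracked by a CCTMPC controller with $N=1$, $m=n+2$ and $v\le(n+2)^2/4$.

$(ii)$ Every $K$-certified controller that tracks $\{0,1\}^d$ has $K\ge1.5^d-1$. If it only tracks this set with error below $(d+1)^{-2}$, then still $K\ge2^{\Omega(d)}$.

$(iii)$ The cube $[0,1]^d$ is tracked by a $K$-certified controller with $K\le2^d(d+1)^2+1$.
\end{theorem}

\pf $(i)$ For $T\subseteq[d]$, let $w_T:=(-1,\one_T)$. Any product of $L_0$ and $L_1$ maps $w_T$ to a vector whose first entry lies in $\{-1,\dots,d-1\}$ and whose other entries form one of $d+1$ shifts of $\one_T$. Let $\Omega_T$ consist of the matrices $ww^\top$ for all these vectors, including $w_T$. Then $|\Omega_T|\le(d+1)^2$, modes $0$ and $1$ map $\Omega_T$ into itself, and $W_{00}\ge0$ on $\Omega_T$.

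By Carath\'eodory's theorem, $r=\sum_l\theta_l\one_{T_l}$ is a convex combination of at most $d+1$ corners. List the nonzero matrices of $\bigcup_l\Omega_{T_l}$ as $W^1,\dots,W^k$, where $k\le M$. The set
\[
\Gamma:=\convh\{0,(W^1,e_1),\dots,(W^k,e_k)\}\subseteq\mathcal X
\]
is a $k$-dimensional simplex. At each vertex, apply $g=r$ and $Z=\sum_l\theta_l\one_{T_l}\one_{T_l}^\top$, which satisfy~\eqref{eq:mc} by convexity. Mode $2$ then gives $W^+=\sum_l\theta_lw_{T_l}w_{T_l}^\top$. Hence, in each mode $\sigma$, we have $W^+=\sum_j\lambda_{\sigma j}W^j$ with nonnegative weights of sum at most one. Choosing $\nu_\sigma=\sum_j\lambda_{\sigma j}e_j$ keeps the successor in $\Gamma$. Thus $\Gamma$ is RCI, with output $r$ at every vertex.

Add to $\Gamma$ a simplex that spans a complementary subspace. The sum is a simple polytope with $n+2$ facets and $(k+1)(n-k+1)$ vertices, and $\Gamma$ is a member of its template. Let $\ell$ be the squared distance to the parameters and vertex inputs of $\Gamma$. At every $x\in\Gamma$, the constant tube $\Gamma$ is the unique point of zero cost in~\eqref{eq:qp}. The closed loop therefore stays in $\Gamma$, with $z_t=r$.

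$(ii)$ Let $b_S:=(1,\one_S)$ for $S\subseteq[d]$. At step $j=1,\dots,d$, apply mode $1$ if $j\in S$ and mode $0$ otherwise. Whatever the inputs, this takes $W$ to a matrix with corner entry $b_S^\top Wb_S$. Since $\mathcal D$ is RCI and contained in $\mathcal X$,
\begin{equation}\label{eq:valid}
b_S^\top Wb_S\ge0\quad\text{on }\mathcal P,\qquad\forall\,S\subseteq[d].
\end{equation}

Now hold mode $2$ and let $r=\one_T$. Then $g_t\to\one_T$, and~\eqref{eq:mc} forces $W_t\to w_Tw_T^\top$. The projection of $\mathcal P$ onto $W$ is a polyhedron, hence closed. So $\mathcal P$ contains a point $\omega_T$ with $W=w_Tw_T^\top$.

We conclude by the factorization argument of~\cite{Yannakakis}, applied to the matrix used in~\cite{FMPTW}. Let $s_1,\dots,s_K$ be the slacks of the inequalities of $\mathcal P$, and let $s_0\equiv1$. By~\eqref{eq:valid} and Farkas' lemma, $b_S^\top Wb_S=\sum_k\pi_{Sk}s_k$ on $\mathcal P$ with coefficients $\pi_{Sk}\ge0$. Evaluation at $\omega_T$ gives
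\[
(|S\cap T|-1)^2=\sum_{k=0}^K\pi_{Sk}\,s_k(\omega_T).
\]
For each $k$, the disjoint pairs with $\pi_{Sk}>0$ and $s_k(\omega_T)>0$ form a valid family. These families cover all disjoint pairs, so (A) yields $K+1\ge1.5^d$.

If the error is only below $\varepsilon=(d+1)^{-2}$, then~\eqref{eq:mc} gives, for each $T$, a point of $\mathcal P$ with $|W-w_Tw_T^\top|\le2\varepsilon$ entrywise. Add a matrix variable $W'$ and the $2(d+1)^2$ inequalities $|W'-W|\le2\varepsilon$. On the resulting polyhedron, $W'$ takes every value $w_Tw_T^\top$, and $b_S^\top W'b_S+2\ge0$. The same argument bounds the nonnegative rank of $(|S\cap T|-1)^2+2$ by $K+2(d+1)^2+1$. Now apply (B) with $\rho=3$.

$(iii)$ Apply the inputs $g$ and $Z$ from $(i)$, and take $\mathcal D=\convh(\{0\}\cup\bigcup_T\Omega_T)\times\R^M$. This set is RCI, and it is described by equations and one nonnegative multiplier for each listed matrix. \qed

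\subsection{Two outputs suffice}
The corners of the cube can be encoded by points on a parabola. The encoding adapts the folding constructions of~\cite{BN,Yarotsky}.

\begin{corollary}\label{cor:two}
There are a system with two outputs, the same states as~\eqref{eq:modes} and integer data of $O(d)$ bits, and a polygon $\mathcal R$, such that Theorem~\ref{thm:vector}$(i)$ holds for each $r\in\mathcal R$, while every $K$-certified controller that tracks $\mathcal R$ has $K\ge1.5^d-1$.
\end{corollary}
\pf Add inputs $\tau_0,\dots,\tau_{d-1}$, and put $\tau_d:=0$ and $\phi_j^\pm:=2^{d-j}-\tau_j\pm\tau_{j-1}$. Impose $g_j\le\phi_j^+$ and $1-g_j\le\phi_j^-$ for $j\in[d]$. Then $\phi_j^\pm\ge0$, and the input set remains compact. Replace the output by
\[
z_1=\tau_0,\qquad z_2=\sum_{j=1}^d\big(4^{d-j}-2^{d-j+1}\tau_j\big).
\]
Telescoping gives $z_2-z_1^2=\sum_j\phi_j^+\phi_j^-$.

For $T\subseteq[d]$, define $\tau_{j-1}=\pm(2^{d-j}-\tau_j)$ backwards in $j$, with the plus sign exactly when $j\in T$. By induction, $|\tau_j|\le2^{d-j}-1$. Thus $\phi_j^-=0$ and $\phi_j^+\ge2$ for $j\in T$, and the reverse holds for $j\notin T$. This $\tau$ is admissible precisely with $g=\one_T$, and its output is $r_T:=(\tau_0,\tau_0^2)$.

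Conversely, an admissible input with output $r_T$ has $\phi_j^+\phi_j^-=0$, that is, $\tau_j=2^{d-j}-|\tau_{j-1}|$, for all $j$. This determines $\tau$ from $\tau_0$ and forces $g=\one_T$. By compactness, $z_t\to r_T$ implies $g_t\to\one_T$.

Let $\mathcal R:=\convh\{r_T\mid T\subseteq[d]\}$. The lower bound now follows as in Theorem~\ref{thm:vector}$(ii)$. Each $r\in\mathcal R$ is a convex combination of at most $3\le d+1$ points $r_T$. The proof of Theorem~\ref{thm:vector}$(i)$ applies with the same combination of their inputs. \qed

\begin{remark}
In the sense of Definition~\ref{def:cert}, one output does not suffice for such a separation. Let $\mathcal U$ be compact, and let the endpoints of an interval be tracked by a $K_1$-certified and a $K_2$-certified controller. For an intermediate reference, run both on copies of the system and apply the corresponding convex combination of their inputs. Advance both copies with one pair $(A,B)\in\Delta$ that explains the measured transition. This tracks the reference. The state stays in the closed convex hull of $\mathcal D_1\cup\mathcal D_2$, which is RCI and has a description with $K_1+K_2+2$ inequalities~\cite{Balas}.
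\end{remark}

\section{Conclusions}\label{sec:end}
This paper has shown that keeping the reference out of the constraints can be expensive under multiplicative uncertainty. Within the formulation of~\cite{Tracking}, allowing a scalar setpoint to take both signs can raise the number of vertices from $n+1$ to $2^{\Theta(n\log n)}$. For vector setpoints, an exponential overhead can be unavoidable for all recursively feasible schemes with linear, reference-independent constraints.

These are worst-case statements. The first example uses damping of order $1/n$ or less, and its minimal vertex count is determined only between $n^{n/2-o(n)}$ and $(n+1)!$. Corollary~\ref{cor:two} requires tracking without offset. Semidefinite constraints, and constraints that are rebuilt when the reference changes, are not covered by our bounds.

\end{document}
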